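# Limits of dimension reduction for the conditional variance of a time series with unknown mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a time series whose conditional mean is an unknown function of $d$ linear combinations of its past $p$ values, and whose conditional variance is an unknown function of one linear combination of its past $q\ge2$ squared residuals. We study the variance coefficients over a class of bounded, geometrically mixing series with bounded index densities and identifiable coefficients. The innovations need only be martingale differences. If the mean function has $s\ge2$ bounded derivatives, $d>2s$ and $p\ge(d+1)q$, no estimator has a uniform rate exponent above $(sq+1)/(dq+2)$. If the mean directions are known and $d\ge5s/2$, this rate is attained up to logarithms. For twice differentiable functions and known mean directions, this determines the minimax exponent for every $d\ge5$. It also shows that the rate $(\ln n/n)^{2/5}$ stated by da Silva, Sriram and Ke (2023) cannot hold uniformly, for any estimator, when $d\ge6$.

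*Keywords:* Dimension reduction; Generated regressors; Heteroscedasticity; Minimax lower bound; Time series

## 1. Introduction

In an ARCH model (Engle, 1982), past squared residuals drive the conditional variance. When the conditional mean is unknown, the residuals are not observed. An error in the fitted mean then contaminates both the response of the variance equation and each of its regressors.

Park et al. (2009, 2010) developed sufficient dimension reduction for time series. Park and Samadi (2020) treated the mean and the variance together, with a theory for the true residuals. The article of da Silva et al. (2023), hereafter DSK, works with fitted residuals. Their mean depends on $d$ indices and their variance on $\widetilde d$ indices, and only these two conditional moments are modeled. Their Theorem 3.2 states the rate $(\ln n/n)^{2/(\widetilde d+4)}$ for the variance directions, whatever the value of $d$. Since the parameter is finite dimensional, one might hope to improve this to $n^{-1/2}$.

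When the regressors of the variance are observed, the mean has only a second order effect; see Fan and Yao (1998), Wang et al. (2008) and Shen et al. (2020). The sharpest such result known to us concerns a constant variance under a random design with a nonsmooth density. For an $s$-smooth mean with $s>1$ and $d>4s$, Aronow and Lopatto (2026) showed that the minimax exponent is $2(s+1)/(d+4)$. Dobriban et al. (2026) also obtained the upper bound. Mammen et al. (2012) gave expansions for regression on estimated regressors. We are not aware of a lower bound for the variance directions of DSK.

In this article, we take $\widetilde d=1$ and $q\ge2$ lagged residuals. For $d>2s$ and a sufficiently long lag vector, we prove that the exponent cannot exceed

$$\alpha=\frac{sq+1}{dq+2}<\frac12 .$$

For $d\ge5s/2$ and known mean directions, we attain it. Thus the parametric rate is already lost at $d>2s$, rather than at $d>4s$, and every additional ARCH lag makes the rate slower.

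The exponent has a simple origin. An error in the mean changes the conditional variance to first order at each of the $q$ lags. Removing it requires a nearly unbiased measurement of the mean function at $q$ points. A neighbor at $\rho$ times the usual spacing $n^{-1/d}$ yields a measurement with bias $\rho n^{-s/d}$. Only about $n\rho^{dq}$ time points have such neighbors at all $q$ lags. Balancing the bias against $(n\rho^{dq})^{-1/2}$ gives $n^{-\alpha}$. The lower bound shows that the other time points cannot improve the exponent.

Several ideas come from earlier work. Comparing mixtures over many cells follows Robins et al. (2009). Aronow and Lopatto (2026) match moments by varying the design density, use interpolating polynomials with separable representations, and tilt the prior to cancel a Poisson normalization. We use all three devices. Obtaining priors by duality goes back to Lepski et al. (1999). Our estimator uses two-scale interpolation as in Aronow and Lopatto (2026) and Dobriban et al. (2026). The new ingredients are the time series construction, a cancellation that passes from one lag to the next, and a differential inequality that replaces the explicit construction of priors.

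Section 2 introduces the model. Section 3.1 gives the least favorable family and the lower bound, and Section 3.2 gives the estimator. Section 4 contains concluding remarks. The assumptions are listed in Appendix A and the proofs are in Appendix B.

## 2. Notations and assumptions

Let $X_{t-1}=(x_{t-1},\dots,x_{t-p})^\top$, and let $\Phi$ be a $p\times d$ matrix with orthonormal columns. Put

$$Z_t=\Phi^\top X_{t-1},\quad \varepsilon_t=x_t-f(Z_t),\quad U_t=(\varepsilon_{t-1}^2,\dots,\varepsilon_{t-q}^2)^\top,\quad V_t=\gamma^\top U_t .$$

With $\mathcal F_{t-1}$ the observed past, the model is

$$E(x_t\mid\mathcal F_{t-1})=f(Z_t),\qquad E(\varepsilon_t^2\mid\mathcal F_{t-1})=g(V_t).\tag{2.1}$$

The coordinates of $\gamma$ are nonnegative and sum to one. DSK use $\Gamma=\gamma/\|\gamma\|$. The two normalizations are bi-Lipschitz equivalent, so they have the same rates.

The integers $p$, $d$, $q\ge2$ and $s\ge2$ are fixed. We write $\mathcal P$ for the class of processes that satisfy (2.1) and conditions (C1)–(C5) of Appendix A with a fixed constant $C_0$. We observe $x_1,\dots,x_n$. For $d>2s$, define

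$$\rho_n=n^{-(d-2s)/\{d(dq+2)\}},\quad\text{so that}\quad \rho_nn^{-s/d}=n^{-\alpha},\quad n\rho_n^{dq}=n^{2\alpha}.\tag{2.2}$$

Constants $C$ may change between occurrences and never depend on $n$. For random quantities, $a\lesssim b$ means that $a\le C(\ln n)^Cb$ with probability tending to one, uniformly over $\mathcal P$.

## 3. Minimax rates for the variance direction

### 3.1. A least favorable family

Let $d>2s$ and $p\ge(d+1)q$, and let $\Phi$ select the lags $q,2q,\dots,dq$.

**The variance equation.** For $0\le\theta\le2^{-q-2}$, put

$$\gamma(\theta)=(2^q-1)^{-1}(1,2,\dots,2^{q-1})^\top+\theta(1,-1,0,\dots,0)^\top .$$

Every nonempty signed sum of distinct coordinates of $\gamma(\theta)$ has modulus at least $2^{-q-1}$. With $v_0=2^{-q-4}$ and $y_0=\sqrt{v_0}/3$, define

$$J=\{x:|x^2-1|\le\tfrac14\},\qquad I=\{x:\tfrac14<|x^2-1|<\tfrac12\},\qquad Y=[y_0,2y_0].$$

Fix a smooth $g_0$ with bounded derivatives such that $|g_0|\le1$, $g_0(v)=v-2v_0$ on $[0,v_0]$, and $g_0=0$ on $[2v_0,\infty)$. Set $g=1+\tau g_0$, with $\tau$ a small constant. Call a residual *large* if its square is at least $1/4$. Then $g(V_t)=1$ whenever one of the $q$ preceding residuals is large.

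**Laws with prescribed moments.** Let $\nu_0$ be the symmetric law on $J$ under which $x^2$ is uniform. Let $\pi_0,\pi_1,\pi_2$ be the polynomials of degree at most two with $\int x^i\pi_j\,d\nu_0=1_{\{i=j\}}$ for $0\le i,j\le2$. For a measure $\nu$ on $[-2,2]$, put

$$\mathsf Q(\nu,a,v)=\nu+\Big\{1+a\pi_1+(a^2+v-1)\pi_2-\sum_{i=0}^2\pi_i\int x^i\,d\nu\Big\}\nu_0 .\tag{3.1}$$

Fix $\tau\le1/2$ so small that the expression in braces lies in $[1/2,3/2]$ on $J$ whenever $\nu(\mathbb R)\le2\tau$, $|a|\le\tau$ and $|v-1|\le\tau$. Then (3.1) is a probability law with mean $a$ and variance $v$.

**The mean function.** Fix an integer $K$ and a small $h$ such that $1/(4qh)$ is an integer. Cut $(1/4,1/2)^d$ into $q$ congruent slabs along the first axis. Cut each slab into $M=(4h)^{-d}/q$ cubes of side $h$. Let $u_{cj}$ be the lower corner of cube $c$ in slab $j$, numbered so that $u_{cj}-u_{c1}$ does not depend on $c$. The $q$ cubes with the same $c$ form a *group*.

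Write $z=(z^1,\dots,z^q)\in\mathcal Z=([0,1]^d)^q$. Each group has a *state* $\lambda=(\varphi,A,F_1,\dots,F_q)$. Here $\varphi$ and $A$ are continuous functions on $\mathcal Z$ and $\mathcal Z\times Y^q$, and the $F_j$ are polynomials on $\mathbb R^d$ of degree at most $K$. The norm of a state is the maximum of the two supremum norms and the $\ell_1$ norms of the coefficients of the $F_j$. States range over the closed ball $\Lambda$ of radius $1/4$ around $\lambda_0=(1,0,\dots,0)$.

Let $\psi$ be smooth, take values in $[0,1]$, have compact support in $(0,1)^d$, and equal one on $[1/4,3/4]^d$. Set $f=0$ outside $I^d$. On $I^d$, set

$$f(Z)=\delta\,\psi(\zeta)F_{cj}(\zeta)\quad\text{if}\quad(|Z_i^2-1|)_{i\le d}=u_{cj}+h\zeta,\quad\zeta\in[0,1]^d .$$

Here $\delta=c_Kh^s$, with $c_K>0$ so small that all derivatives of $f$ up to order $s$ are bounded by one.

**The process.** A *plain* value is an independent draw from $\nu_0$. We concatenate independent blocks of a fixed length, each beginning and ending with $p+q$ plain values. A fair coin decides whether one more plain value is inserted between two blocks. Each block has one of three equally likely types, and all slots not mentioned below are plain.

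*Type 1.* Draw $(c,z)$ with density proportional to $\varphi_c(z)$, and put $u^j=u_{cj}+hz^j$. Let $t$ be the last special slot of the block. The $dq$ *design values* are

$$x_{t-j-iq}=\pm\sqrt{1\pm u^j_i},\qquad i\le d,\ j\le q,$$

with independent fair signs. Thus $f_j:=f(Z_{t-j})=\delta\psi(z^j)F_{cj}(z^j)$. For $j=q,\dots,2$, draw $y_j=x_{t-j}$ from $\mathsf Q(\tau\,\mathrm{Unif}(Y),f_j,1)$.

Call the block *eligible* if all $z^j\in[1/4,3/4]^d$ and $y_2,\dots,y_q\in Y$. Draw $y_1=x_{t-1}$ from $\mathsf Q(\nu,f_1,1)$, where

$$\nu(dy_1)=\tau\{1+A_c(z,y)/\varphi_c(z)\}\,\mathrm{Unif}(Y)(dy_1)$$

for an eligible block and $\nu=0$ otherwise. Finally, draw $w=x_t$ from $\mathsf Q(0,0,g(V_t))$.

*Type 2.* Choose $d$ slots at spacing $q$, and mark one at random. Fill them independently from $\mathsf Q(\tau\,\mathrm{Unif}(S),0,1)$, with $S=[-2,2]\setminus I$ at the marked slot and $S=[-2,2]$ at the others.

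*Type 3.* Fill a run of $q$ consecutive slots. The first has law $\mathsf Q(\tau\nu_1,0,1)$, where $\nu_1$ is the law of the square root of a $\mathrm{Unif}[0,4]$ variable. Each later slot has law $\mathsf Q(\tau\nu_x,0,1)$, where $\nu_x$ is the point mass at the preceding value $x$. The value after the run has law $\mathsf Q(0,0,g(V_t))$.

Types 2 and 3 only serve to bound the index densities from below.

**Lemma 3.1.** *There is $C_*=C_*(p,q,d,s)$ with the following property. For $C_0\ge C_*$, every $K$, all sufficiently small $h$, every $\theta$ and all states in $\Lambda$, the stationary version of this process belongs to $\mathcal P$. The laws of the blocks of types 2 and 3 do not depend on $\theta$ or on the states.*

**Theorem 3.1** (Lower bound). *Let $q\ge2$, $s\ge2$, $d>2s$, $p\ge(d+1)q$ and $C_0\ge C_*$. For every $\eta>0$,*

$$\liminf_{n\to\infty}\ \inf_{\widehat\gamma}\ \sup_{P\in\mathcal P}P\big(\|\widehat\gamma-\gamma\|\ge n^{-\alpha-\eta}\big)\ge\tfrac12 .$$

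*This remains true when $\Phi$ and $g$ are fixed as above and known to the estimator.*

**Remark 3.1.** In this family, $U_t$ is a function of $X_{t-1}$. The processes therefore satisfy the model equations (2.1)–(2.2) of DSK exactly as written there, together with their assumptions (A1)–(A4). Their remaining assumption concerns the kernel of their estimator.

### 3.2. A matched estimation procedure

Suppose that $\Phi$, $s$ and $C_0$ are known, while $f$ and $g$ are not. Extract $m\asymp n/\ln^2n$ windows $(x_{t-p-q},\dots,x_t)$ separated by gaps of length $\lceil\ln^2n\rceil$, and split them into three equal parts.

*Matching at scale $\rho\le1$* is the following operation on one part. Partition $[-2,2]^d$ into cubes of side $h_n$, with $mh_n^d\asymp\ln^3n$. Use about $m/\ln n$ windows as targets. Each remaining window donates its pair $(Z_t,x_t)$.

For each target and each $j\le q$, take $\binom{d+s-1}{d}$ unused donors $(Z'_l,x'_l)$ from the cube containing $Z_{t-j}$. Find weights $a_l$ such that $\sum_la_lP(Z'_l)=P(Z_{t-j})$ for all polynomials $P$ of degree below $s$. Put $f_j^*=\sum_la_lx_l'$. Retain the target if $\sum_{l\ge2}|a_l|\le\rho$ for every $j$.

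**Lemma 3.2.** *Let $\rho=1$, or let $d>2s$ and $\rho=\rho_n$. Up to an error $o(1)$ in total variation, uniformly over $\mathcal P$, the retained records are i.i.d. given their number $N$, and $N\gtrsim n\rho^{dq}$. The law of a retained window has a density in $[1/C,C]$ relative to its stationary law. This density depends only on $Z_{t-1},\dots,Z_{t-q}$. Moreover,*

$$|f_j^*|\le C,\qquad |E(f_j^*\mid\text{window})-f(Z_{t-j})|\le C\rho h_n^s .$$

The procedure has three steps.

**Step 1: Estimation of $f$.** On the first part, fit polynomials of degree $s-1$ by least squares on cubes of side about $n^{-1/(2s+d)}$. Truncate the fit to $[-C_0,C_0]$ and call it $\widehat f$. For a retained record, define the $q$-vectors

$$\widehat e_j=x_{t-j}-\widehat f(Z_{t-j}),\qquad\widehat\Delta_j=f_j^*-\widehat f(Z_{t-j}).$$

A *candidate* is a function $G(e)=\bar g(\sum_j\bar\gamma_je_j^2)$ on $[-2C_0,2C_0]^q$, with $\bar g$ as in (C4) and $\bar\gamma$ in the simplex. Its corrected residual is

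$$R(G)=\{x_t-\widehat f(Z_t)\}^2-G(\widehat e)+\nabla G(\widehat e)^\top\widehat\Delta .$$

**Step 2: Initial estimation of $g$ and $\gamma$.** Match the second part at scale $1$. Write $P_N$ and $\|\cdot\|_N$ for the empirical mean and $L^2$ norm. Put $\kappa_n=n^{-\min(s/d,2/5)}$, and let $\mathcal G$ be a minimal $\kappa_n$-net of candidates in the supremum norm. Let $\widetilde G$, with components $(\widetilde g,\widetilde\gamma)$, minimize over $G\in\mathcal G$ the criterion

$$S(G)=\max_{\bar G\in\mathcal G}\frac{|P_N\{(\bar G-G)(\widehat e)\,R(G)\}|}{\|(\bar G-G)(\widehat e)\|_N},\qquad 0/0=0 .$$

**Step 3: Final estimation of $\gamma$.** Match the third part at scale $\rho_n$. Put $\widehat U=(\widehat e_j^{\,2})_j$, $\widetilde V=\widetilde\gamma^\top\widehat U$ and $\delta_n=n^{-s/(2s+d)}$. Let the columns of $O$ be an orthonormal basis of the vectors whose coordinates sum to zero.

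Cut the line into bins of length $b_n=\delta_n(\ln n)^C$, with $C$ sufficiently large. Regress $R(\widetilde G)$ on $\Xi=\widetilde g'(\widetilde V)O^\top\widehat U$ and on the indicators of the bin containing $\widetilde V$. With $\widehat a$ the coefficient of $\Xi$, set $\widehat\gamma=\widetilde\gamma+O\widehat a$. If any operation is undefined, return an arbitrary value.

**Theorem 3.2** (Upper bound). *Let $q\ge2$ and $s\ge2$, and let $\Phi$ be known. For every $d$, we have $\|\widetilde\gamma-\gamma\|\lesssim\kappa_n$. If $d\ge5s/2$, then $\|\widehat\gamma-\gamma\|\lesssim n^{-\alpha}$.*

**Corollary 3.1.** *Let $s=2$, $q\ge2$, $p\ge(d+1)q$, and let $C_0$ be sufficiently large. If $\Phi$ is known and $d\ge5$, the minimax exponent for $\gamma$ over $\mathcal P$ is*

$$\frac{2q+1}{dq+2}.$$

*If $\Phi$ is known, the rate $n^{-2/5}$ is uniformly attainable up to logarithms exactly when $d\le5$. For $d\ge6$ it is unattainable whether or not $\Phi$ is known.*

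**Remark 3.2.** The corollary follows from the two theorems, since $(2q+1)/(dq+2)<2/5$ exactly when $d>5+1/(2q)$. For $d>2s$, the exponent $\alpha$ decreases to $s/d$ as $q$ grows. For example, $s=2$, $d=8$ and $q=4$ give $\alpha=9/34$.

## 4. Concluding remarks

Under conditional moment assumptions alone, the variance direction inherits the dimension of the mean. The loss grows with the number of lagged residuals, and knowing the mean directions and the variance link does not remove it.

Theorem 3.1 is a minimax statement, and its least favorable processes depend on $n$. It excludes any uniform version of Theorem 3.2 of DSK for $d\ge6$. It does not exhibit one fixed process on which their estimator fails.

The construction uses a link that saturates, innovation laws that vary irregularly with the past, and strongly dependent consecutive mean indices. The assumptions of DSK allow all three. We make no claim for i.i.d. standardized innovations or for a linear link. We also leave open a matching upper bound when $\Phi$ is unknown, or when $2s<d<5s/2$. The latter range contains no integer for $s=2$.

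## Appendix A. Assumptions

**(C1)** The process is strictly stationary, $|x_t|\le C_0$, and its $\beta$-mixing coefficients satisfy $\beta(k)\le C_0e^{-k/C_0}$.

**(C2)** The support of $Z_t$ is $[-2,2]^d$, and that of $V_t$ is a closed interval. Both have densities in $[1/C_0,C_0]$ on their supports. For $t\ge C_0$, the pairs $(Z_0,Z_t)$ and $(V_0,V_t)$ have densities at most $C_0$.

**(C3)** The eigenvalues of $E(X_tX_t^\top)$ and $E(U_tU_t^\top)$ lie in $[1/C_0,C_0]$.

**(C4)** The derivatives of $f$ of orders $0,\dots,s$ and those of $g$ of orders $0,1,2$ are continuous and bounded by $C_0$. Also, $g\ge1/C_0$.

**(C5)** If the coordinates of $\bar\gamma$ sum to one and $\|\bar\gamma\|\le2$, then

$$E\,\mathrm{Var}\{g(V_t)\mid\bar\gamma^\top U_t\}\ge\|\bar\gamma-\gamma\|^2/C_0 .$$

**Remark A.1.** Conditions (C1)–(C4) are uniform, stronger forms of (A1)–(A4) in DSK. Condition (C5) makes $\gamma$ uniformly identifiable, so the lower bound is not caused by a weak ARCH effect.

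## Appendix B. Proofs of the results in Section 3

### B.1. Proof of Lemma 3.1

Take $h$ so small that $|f|\le\min(\tau,y_0/4)$.

*The model.* The vector $Z_t$ lies in $I^d$ only at the slots $y_j$ of type 1. Indeed, only the design values of type 1 lie in $I$, the marked slot of type 2 avoids $I$, and a run of type 3 meets each residue class modulo $q$ once. Design values and values in $J$ give large residuals. Hence $g(V_t)=1$ except at the last special slots of types 1 and 3.

Condition on the past, the block positions and types, and the hidden draws $(c,z)$ and marks. Each value then has mean $f(Z_t)$ and variance $g(V_t)$. For design values, this is due to the two fresh signs. Both quantities depend only on the observed past, so (2.1) follows.

A run of type 3 either contains a large value or repeats one value $x$. In the second case the next variance index is $x^2$. Thus the law of this type is free of $\theta$ and of the states, as is that of type 2.

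*(C1), (C3) and (C4).* The position within a block is a fixed finite, irreducible and aperiodic Markov chain. Given this chain, the blocks are independent, which gives (C1). The plain stretches give (C3), and (C4) holds by construction.

*(C2).* Type 1 bounds the density of $Z_t$ from below on $I^d$, and type 2 does so on the rest of $[-2,2]^d$. Type 3 bounds the density of $V_t$ from below on its support $[0,4]$.

For the upper bounds, condition on positions and types. The coordinates of $Z_t$ belong to one residue class modulo $q$. Within a block, such a class contains at most one vector $u^j$ or one slot of a run, and these have bounded densities. Its other values have bounded conditional densities. So $Z_t$ has a bounded density.

For $V_t$, consider its window of $q$ residuals. There are four cases.

1. The window contains a plain value. That value is independent of the others, and its square has a bounded density.
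2. The window ends at some $y_j$, or at the last special slot of type 1 or 3. The square of that residual has a bounded conditional density.
3. The window is a run. Condition on the pattern of repetitions and on the values before the last fresh draw $x$. Then $V_t$ is affine in $x^2$ with slope at least $2^{-q-1}$, and $x^2$ has a bounded conditional density.
4. The window consists of design values. The law of $(c,z)$ is at most $5/3$ times the uniform law, so take it uniform. Fix the signs and all coordinates of $u_{c1}$ except one that occurs in the window. That coordinate is uniform on a grid of mesh $h$ with order $1/h$ points. Its coefficient is a nonempty signed sum of the $\gamma_j$. The contribution of $z$ is independent, has density at most $C/h$, and has support of length at most $h$.

In each case $V_t$ has a bounded density. Distant windows are conditionally independent, which bounds the joint densities.

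*(C5).* Type 1 shows that the law of $U_t$ dominates a constant multiple of Lebesgue measure on a fixed ball in $[0,v_0]^q$. On this ball $g(\gamma^\top u)$ is affine with gradient $\tau\gamma$. Write $\gamma=a\bar\gamma+v$ with $v\perp\bar\gamma$. Integrating along lines parallel to $v$ bounds the left side of (C5) from below by $\|v\|^2/C$. Both $\gamma$ and $\bar\gamma$ have coordinate sum one, so $|1-a|\le\sqrt q\|v\|$. Hence $\|\gamma-\bar\gamma\|\le C\|v\|$. □

### B.2. Proof of Theorem 3.1

Fix $0<\eta<1$. Put $\rho=\rho_n$ and $K=\lceil2/\eta\rceil$, choose $h$ so that $M\asymp n^{1+\eta}$, and put $\mu=4n/M$. Constants may depend on $\eta$.

By Lemma 3.1, the series can be generated from $n$ independent records $(c,o)$ of type 1, where $o=(z,y,w)$, together with randomness free of the parameters. It suffices to consider these records.

**Step 1: The likelihood.** Let $P_0$ be the law of $o$ with $z$ uniform, the state equal to $\lambda_0$, and $w$ drawn from $\nu_0$. Write $\lambda=(\xi,F)$ with $\xi=(\varphi,A)$. Let $\ell(\theta,\lambda;o)$ be $\varphi(z)$ times the conditional density of $(y,w)$ given $z$, relative to $P_0$. On the event $\mathcal E=\{y_1\in Y\}$, which requires eligibility,

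$$\ell=\{\varphi(z)+A(z,y)\}\Big[1+\tau\pi_2(w)\Big\{\sum_j\gamma_j(\theta)(y_j-f_j)^2-2v_0\Big\}\Big].\tag{B.1}$$

Off $\mathcal E$, the residual of $y_1$ is large, and (3.1) gives

$$\ell=\varphi(z)\,Q(f_1,\dots,f_q;o)+\sum_{i=0}^2c_i(o)\int_Yu^iA(z,u,y_2,\dots,y_q)\,du .\tag{B.2}$$

Here $Q$ is a polynomial of degree at most $2q$, and the last sum is absent for ineligible records. The $c_i$ are bounded. They do not involve $F$, because the density of $y_j$ on $Y$ does not depend on $f_j$ for $j\ge2$. Nothing in (B.2) depends on $\theta$.

On $\Lambda$ we have $1/C\le\ell\le C$ and $|\partial_\theta\ell|\le C$. We use (B.1)–(B.2) to define $\ell$ outside $\Lambda$ as well. It is then a polynomial in $\lambda$ and is linear in $\xi$. Multiplying $\xi$ by a function $m(z)$ multiplies $\ell$ by $m(z)$.

The polynomial $F_k$ enters only through the value $F_k(z^k)$. Let $\partial_k$ denote the derivative in this value. Given $\theta$ and $\lambda\in\Lambda$, define on $\mathcal Z\times Y^q$

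$$B_k=-(\varphi+A)\,\frac{\sum_j\gamma_j'(\theta)(y_j-f_j)^2}{2\gamma_k(\theta)(y_k-f_k)} .$$

This function is continuous and bounded by $C$. Holding it fixed in the differentiation, we obtain

$$\partial_k\,\ell(\theta,(0,B_k),F;o)=\delta\,\partial_\theta\ell(\theta,\lambda;o).\tag{B.3}$$

On $\mathcal E$ this follows from (B.1), since $\psi(z^k)=1$. Off $\mathcal E$ both sides vanish. Thus any one of the $q$ lags can imitate a change of $\theta$.

**Step 2: Choosing the lag.** Fix $r\le K$, and let $\mathbf z=(z_1,\dots,z_r)\in\mathcal Z^r$ and $\zeta\in[0,1]^d$. An *elementary product* is a function $m_1(z_1)\cdots m_r(z_r)P(\zeta)$, where the $m_l$ are continuous, $|m_l|\le1$, and $P$ is a monomial. A function has *cost* at most $b$ if it is an integral of elementary products against a signed measure of total variation at most $b$. Cost is subadditive and submultiplicative.

Put $\bar t=\max(1,t)$ and $\mathcal T=\{(t_2,\dots,t_r)\ge0:\prod_l\bar t_l\le\rho^{-2}\}$. For a lag $j$, write $v_l=z_1^j-z_l^j$ and define

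$$P_j(\mathbf z,\zeta)=\int_{\mathcal T}\prod_{l=2}^r\big\{(\zeta-z_l^j)^\top v_l\,e^{-t_l\|v_l\|^2}\big\}\,dt,\qquad\chi_j=P_j(\mathbf z,z_1^j).$$

For $r=1$, take $P_j=\chi_j=1$. Finally, set

$$W_k=P_k\prod_{j<k}(1-\chi_j),\qquad D=\prod_{j=1}^q(1-\chi_j).$$

By construction and telescoping,

$$W_k(\mathbf z,z_l^k)=0\quad(l\ge2),\qquad\sum_kW_k(\mathbf z,z_1^k)=1-D(\mathbf z).\tag{B.4}$$

For a standard normal vector $\vartheta$, we have

$$v\,e^{-t\|v\|^2}=(2t)^{-1/2}E\{\vartheta\sin(\sqrt{2t}\,\vartheta^\top v)\},\qquad e^{-t\|v\|^2}=E\cos(\sqrt{2t}\,\vartheta^\top v).$$

Apply the addition formulas, using the first identity for $t\ge1$ and the second for $t<1$. Each coordinate of $v_le^{-t\|v_l\|^2}$ then has cost at most $C\bar t^{-1/2}$. Squaring at $t/2$ shows that $\|v_l\|^2e^{-t\|v_l\|^2}$ has cost at most $C\bar t^{-1}$.

Now $\int_{\mathcal T}\prod_l\bar t_l^{-1}dt\le(1+\ln\rho^{-2})^{r-1}$, and $\prod_l\bar t_l^{1/2}\le\rho^{-1}$ on $\mathcal T$. So $\chi_j$ has polylogarithmic cost, and

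$$\text{cost}(W_k)\le C\rho^{-1-\eta},\tag{B.5}$$

with monomials of degree below $r$.

For $r\ge2$, $1-\chi_j$ is the probability that independent exponential variables with rates $\|v_l\|^2$ fall outside $\mathcal T$. Markov's inequality with power $(d-\eta)/2$ gives

$$0\le1-\chi_j\le\min\Big\{1,\ C\rho^{d-\eta}\prod_l\|v_l\|^{-(d-\eta)}\Big\}.$$

The last product is integrable, and different lags involve different coordinates. Hence, for every $r\le K$,

$$\int D^2\,d\mathbf z\le C\rho^{q(d-\eta)}.\tag{B.6}$$

**Step 3: A differential inequality.** Let $L_r(\theta,\lambda)=\prod_{i\le r}\ell(\theta,\lambda;o_i)$. Regard $L=(L_1,\dots,L_K)$ as an element of the Hilbert space

$$\mathcal H=\bigoplus_{r=1}^KL^2(\mu^rP_0^{\otimes r}/r!).$$

For a unit vector $T\in\mathcal H$, put $\Psi(\theta,\lambda)=\langle T,L(\theta,\lambda)\rangle$ and $\omega(\theta)=\sup_\Lambda\Psi-\inf_\Lambda\Psi$. We claim that, on $\Lambda$,

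$$|\partial_\theta\Psi|\le b\,\omega(\theta)+\epsilon,\qquad b=C\delta^{-1}\rho^{-1-\eta},\quad\epsilon=C\mu^{1/2}\rho^{q(d-\eta)/2}.\tag{B.7}$$

Fix $\theta$, $\lambda\in\Lambda$, $r$, $k$ and an elementary product with monomial of degree below $r$. Let $\lambda(t)$ be the state obtained by replacing $F_k$ with $F_k+t_0P$, and $\xi$ with

$$t_1m_1\cdot(0,B_k)+\sum_{l=2}^rt_lm_l\,\xi .$$

The coefficient of $t_0t_1\cdots t_r$ in $\Psi(\theta,\lambda(t))$ is at most $C\omega(\theta)$ in modulus. To see this, consider the polynomial

$$(u,t)\mapsto\Psi\big(\theta,\lambda_0+u\{\lambda(0)-\lambda_0\}+\lambda(t)-\lambda(0)\big)-\Psi(\theta,\lambda_0).$$

It has degree at most $K(2q+1)$. All the directions have norm at most $C$, so it is bounded by $\omega(\theta)$ on a fixed cube around the origin. By equivalence of norms in finite dimension, all its coefficients are bounded by $C\omega(\theta)$. Now set $u=1$.

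We next compute this coefficient. Since $L_{r'}$ is homogeneous of degree $r'$ in $t_1,\dots,t_r$, only $r'=r$ contributes. By Step 1, the coefficient in $L_r$ equals

$$\sum_\sigma\prod_{l=1}^rm_l(z_{\sigma l})\sum_{i=1}^rP(z^k_{\sigma i})\,H_{ki}(o_{\sigma1},\dots,o_{\sigma r}).$$

The outer sum runs over permutations. The $H_{ki}$ are bounded and do not depend on the elementary product. By (B.3),

$$H_{k1}(o_1,\dots,o_r)=\delta\,\partial_\theta\ell(o_1)\prod_{l\ge2}\ell(o_l).$$

Integrate against the measure representing $W_k$, and sum over $k$. By (B.4), the terms with $i\ge2$ vanish, and what remains is

$$\delta\sum_\sigma\{1-D(z_{\sigma1},\dots,z_{\sigma r})\}\,\partial_\theta\ell(o_{\sigma1})\prod_{l\ge2}\ell(o_{\sigma l}).$$

By (B.5), its inner product with $T_r$ is at most $C\rho^{-1-\eta}\omega(\theta)$ in modulus. Without the terms in $D$, the expression equals $\delta\,(r-1)!\,\partial_\theta L_r$. By (B.6), the terms in $D$ have norm at most $C\delta\mu^{1/2}\rho^{q(d-\eta)/2}$. Dividing by $\delta\,(r-1)!$ and summing over $r$ proves (B.7).

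**Step 4: The priors.** Put $\theta_1=n^{-\alpha-2\eta}$. By (2.2), $b\le Cn^{\alpha(1+\eta)}$, so $b\theta_1\le1/4$ for large $n$. Let $\omega^*=\sup_{\theta\le\theta_1}\omega(\theta)$, which is finite. By (B.7), for $\theta\le\theta_1$ and $\lambda\in\Lambda$,

$$|\Psi(\theta,\lambda)-\Psi(0,\lambda)|\le\omega^*/4+\theta_1\epsilon .$$

This implies $\omega^*\le2\omega(0)+4\theta_1\epsilon$. Therefore

$$\inf_\Lambda\Psi(\theta_1,\cdot)\le\inf_\Lambda\Psi(0,\cdot)+\tfrac12\omega(0)+2\theta_1\epsilon\le\sup_\Lambda\Psi(0,\cdot)+2\theta_1\epsilon .$$

This holds for every unit vector $T$. By the separation theorem, the convex hulls of $L(0,\Lambda)$ and $L(\theta_1,\Lambda)$ are at distance at most $2\theta_1\epsilon$. Hence there are finitely supported probability measures $\Pi_0,\Pi_1$ on $\Lambda$ such that

$$\Big\|\int L(0,\lambda)\,d\Pi_0-\int L(\theta_1,\lambda)\,d\Pi_1\Big\|_{\mathcal H}\le3\theta_1\epsilon .\tag{B.8}$$

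**Step 5: The full sample.** Put $\theta_0=0$. Under hypothesis $i\in\{0,1\}$, let $\theta=\theta_i$, and draw the $M$ states independently from the law proportional to $\exp(\mu\int\varphi)\,d\Pi_i$. In group $c$, observe a Poisson process with intensity $\mu\,\ell(\theta_i,\lambda_c;\cdot)P_0$.

The total count has conditional mean at least $3n$. With probability tending to one, we can therefore select $n$ points at random, and they are i.i.d. records of type 1 given the states. So it suffices to compare the two Poisson mixtures.

The tilt cancels the Poisson factor $\exp(-\mu\int\varphi)$. Relative to $\sum_{r\ge0}\mu^rP_0^{\otimes r}/r!$, the mixture law of one group thus has density proportional to $\bar L_i=\int L_r(\theta_i,\lambda)\,d\Pi_i$, where $L_0=1$. Since $C^{-r}\le L_r\le C^r$, (B.8) gives

$$\big\|\bar L_0^{1/2}-\bar L_1^{1/2}\big\|_2^2\le C(\theta_1^2\epsilon^2+\mu^{K+1}).$$

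Each square root has norm at least one, so normalization at most doubles their distance. The groups are independent. The squared Hellinger distance between the full mixtures is therefore at most

$$CM(\theta_1^2\epsilon^2+\mu^{K+1})\le Cn\theta_1^2\rho^{q(d-\eta)}+Cn\mu^K\le Cn^{-4\eta+\eta/d}+Cn^{-1}\to0 .$$

Here we used (2.2) and $\rho^{-q}\le n^{1/d}$. The two values of $\gamma$ are $\sqrt2\,\theta_1$ apart. Every estimator therefore errs by at least $\theta_1/2$ with probability at least $1/2-o(1)$ under one of the mixtures. Since $\eta$ is arbitrary, the theorem follows. □

### B.3. Proof of Lemma 3.2

The joint law of $m$ windows separated by gaps $k$ is within $m\beta(k)$ of the product law in total variation (Yu, 1994). By (C1), we may treat the windows as independent.

By (C2) and Chernoff's inequality, with probability tending to one every cube holds at least $\ln^3n/C$ donors and receives at most $C\ln^2n$ requests. We may therefore give each cube an unlimited supply of i.i.d. donors from its conditional law. The targets with their donors are then i.i.d., and so are the retained records given $N$.

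Fix $j$ and write $Z=Z_{t-j}$. The weights are almost surely unique, and they reproduce affine functions. If $\sum_{l\ge2}|a_l|\le\rho$, then $|a_1|\le2$ and $\|Z_1'-Z\|\le\sqrt d\,\rho h_n$. This event thus has probability at most $C\rho^d$ given $Z$. On it, Taylor expansion at $Z$ bounds the bias of $f_j^*$ by

$$C\sum_l|a_l|\,\|Z_l'-Z\|^s\le C\rho h_n^s .$$

Conversely, rescale the cube to unit size and consider the interpolation matrix at the nodes $Z,Z_2',Z_3',\dots$. For each $Z$, its determinant is a nonzero polynomial in the other nodes. By compactness and (C2), its inverse is bounded by $C$ with probability at least $1/C$, uniformly in $Z$. In that case, $\|Z_1'-Z\|\le\rho h_n/C$ implies $\sum_{l\ge2}|a_l|\le\rho$.

The donors for different lags are conditionally independent. The retention probability therefore lies between $\rho^{dq}/C$ and $C\rho^{dq}$, and depends only on $Z_{t-1},\dots,Z_{t-q}$. Bayes' rule and Chernoff's inequality complete the proof. □

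### B.4. Proof of Theorem 3.2

We work with the independent records of Lemma 3.2, conditioning at each step on the earlier parts. By (C2) and Bernstein's inequality, the rescaled Gram matrices in Step 1 are uniformly well conditioned. Taylor's theorem and Hoeffding's inequality then give the standard bound $\sup_{[-2,2]^d}|\widehat f-f|\lesssim\delta_n$; compare Stone (1982). Note that $\delta_n^2\le\kappa_n$.

Let $e=(\varepsilon_{t-j})_{j\le q}$, and let $G_0$ be the true candidate. Write $E'$ for expectation given the target window without its last value. Retention does not change the conditional law of $x_t$, and $\|E'\widehat\Delta-(\widehat e-e)\|\le C\rho h_n^s$. Taylor expansion gives, uniformly over candidates,

$$|E'R(G)-(G_0-G)(e)|\lesssim\delta_n^2+\rho n^{-s/d}.\tag{B.9}$$

We also need a consequence of identifiability. For a candidate $G$, put $\epsilon=\|(G-G_0)(e)\|_2$. By (C5), $\|\bar\gamma-\gamma\|\le C\epsilon$, and hence $\|(\bar g-g)(V_t)\|_2\le C\epsilon$. On the support of $V_t$, apply the interpolation inequality $\|u'\|_2^2\le C\|u\|_2(\|u\|_2+\|u''\|_2)$ to $u=\bar g-g$. With (C2), this gives

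$$\|\bar\gamma-\gamma\|\le C\epsilon,\qquad\|(\bar g'-g')(V_t)\|_2+\|\nabla(G-G_0)(e)\|_2\le C\epsilon^{1/2}.\tag{B.10}$$

By Lemma 3.2, these norms are equivalent under the stationary and the retained laws.

**The initial estimator.** A $C^2$ ball on a bounded interval has $\kappa$-entropy at most $C\kappa^{-1/2}$ in the supremum norm (Kolmogorov and Tikhomirov, 1961). Hence $\ln|\mathcal G|\le C\kappa_n^{-1/2}\lesssim N\kappa_n^2$. Conditional Hoeffding bounds and (B.9) give, simultaneously for all $G,\bar G\in\mathcal G$ and $H=\bar G-G$,

$$\big|P_N[H(\widehat e)\{R(G)-(G_0-G)(e)\}]\big|\lesssim\kappa_n\|H(\widehat e)\|_N .$$

Let $G_*\in\mathcal G$ be within $\kappa_n$ of $G_0$. Then $S(\widetilde G)\le S(G_*)\lesssim\kappa_n$. Taking $H=G_*-\widetilde G$, we obtain $|P_N\{H(\widehat e)H(e)\}|\lesssim\kappa_n\|H(\widehat e)\|_N$. The Cauchy–Schwarz inequality and Taylor expansion yield

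$$\|H(e)\|_N\lesssim\kappa_n+\|H(\widehat e)-H(e)\|_N\lesssim\kappa_n+\delta_n\|\nabla H(e)\|_N .$$

By Bernstein's inequality and a union bound over $\mathcal G$, the same inequality holds with population norms. With $\epsilon=\|(\widetilde G-G_0)(e)\|_2$, (B.10) now gives $\epsilon\lesssim\kappa_n+\delta_n(\epsilon+\kappa_n)^{1/2}$. Thus $\epsilon\lesssim\kappa_n$, and

$$\|\widetilde\gamma-\gamma\|\lesssim\kappa_n,\qquad\|(\widetilde g'-g')(V_t)\|_2\lesssim\kappa_n^{1/2}.\tag{B.11}$$

This proves the first assertion.

**The final estimator.** Now let $d\ge5s/2$, so that $\kappa_n=n^{-s/d}\le\delta_n$ and $N\gtrsim n^{2\alpha}$. By the choice of $b_n$, we have $|\widetilde V-V_t|\le b_n/\ln n$ for all records, with probability tending to one.

Write $\gamma-\widetilde\gamma=Oa$, and let $c$ be the midpoint of the bin containing $\widetilde V$. Expand $\widetilde g$ at $\widetilde V$ and $g-\widetilde g$ at $V_t$. Then (B.9) becomes

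$$E'R(\widetilde G)=a^\top\Xi+(g-\widetilde g)(c)+\mathrm{err},\qquad|\mathrm{err}|\lesssim\delta_n|(g'-\widetilde g')(V_t)|+\delta_n^2+n^{-\alpha}.$$

By (B.11) and Markov's inequality, $\|\mathrm{err}\|_N\lesssim\delta_n\kappa_n^{1/2}+n^{-\alpha}$. The inequality $\delta_n\kappa_n^{1/2}\le n^{-\alpha}$ is equivalent to $sdq\ge2s+2d$. This holds because $sq\ge4$ and $d\ge s$.

It remains to bound from below the empirical within-bin covariance matrix $\widehat\Sigma$ of $\Xi$. Let $v$ be a unit vector and $k$ a smooth function. Apply (C5) with $\bar\gamma=\gamma+uOv$, using the predictor $(g-uk)(\bar\gamma^\top U_t)$. Dividing by $u^2$ and letting $u\to0$ gives

$$E\{g'(V_t)v^\top O^\top U_t-k(V_t)\}^2\ge1/C_0 .$$

By density, this holds for every square integrable $k$.

By (B.11), $\Xi$ differs from $g'(V_t)O^\top U_t$ by $o(1)$ in $L^2$. By (C2), $\widetilde V$ and $V_t$ lie in different bins with probability $O(1/\ln n)$. Hence $\|v^\top\Xi-k(c)\|_2\ge1/C$, uniformly over unit $v$ and functions $k$ bounded by $\sup\|\Xi\|$.

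At any fixed accuracy, this family has a net of log-cardinality $O(1/b_n)=o(N)$. Hoeffding's inequality transfers the lower bound to the empirical norm. The bin means of $v^\top\Xi$ are among the admissible functions $k$, so the smallest eigenvalue of $\widehat\Sigma$ is at least $1/C$ with probability tending to one.

Let $\Xi^\circ$ be $\Xi$ centered within bins. The bin indicators absorb $(g-\widetilde g)(c)$, so

$$\widehat a-a=\widehat\Sigma^{-1}P_N\big[\Xi^\circ\{\mathrm{err}+R(\widetilde G)-E'R(\widetilde G)\}\big].$$

Given the pasts of the target windows, the variables $R(\widetilde G)-E'R(\widetilde G)$ are independent, centered and bounded. Therefore

$$\|\widehat\gamma-\gamma\|=\|\widehat a-a\|\lesssim\|\mathrm{err}\|_N+N^{-1/2}\lesssim n^{-\alpha}.\qquad\square$$
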